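# The Optimal Number of Queries for Learning Automata with Polynomially Many Helpful Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A Teacher who labels the states of an automaton can make it learnable without counterexamples. We determine how few queries suffice when the number of labels is a fixed power of the number of states. Fix an input alphabet of $k\ge2$ letters, an output alphabet of at least two symbols, and $0<\beta\le1$. With $n^\beta$ labels, the best Teacher and deterministic Learner need $(c_k(\beta)+o(1))n$ label queries in the worst case over automata with $n$ states. The constant $c_k(\beta)$ is the value of a packing problem on a finite tree.

For two letters, $c_2(\beta)=1/\beta$, which is the counting bound. For every larger alphabet the counting bound is exceeded at $\beta=1/2$, where $c_k(1/2)=k^2/2$. For each fixed $\beta<1$ the constant grows quadratically in $k$.

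**Keywords:** Query Learning of Automata, Helpful Labeling, Label Queries, Lower Bounds

## 1. Introduction

The algorithm $L^*$ of Angluin (1987) learns a finite automaton from membership queries and counterexamples. Angluin et al. (2009) considered a different kind of help. The Teacher attaches labels to the states, and a *label query* returns the output and the label of the state reached by a string.

For $n$ states, $k$ letters and a label alphabet $\Lambda$, they showed by counting that $\Omega(kn\log n/(1+\log|\Lambda|))$ queries are necessary. They obtained $O(kn^2)$ queries by encoding a spanning tree in the labels, and $O(kn\log n)$ queries for a class of automata with bounded in-degree. Their approach to random labelings, based on signature trees, gives $k^{O(1/\beta)}n$ queries when $|\Lambda|=n^\beta$. Lower bounds for unlabeled targets, such as those of Kruger et al. (2023), do not apply once the Teacher chooses labels.

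Dediu et al. (2016) asked how much help is possible short of giving every state its own name. An injective labeling allows learning with $kn+1$ queries. They constructed a non-injective labeling with which a variant of $L^*$, called $L_1^*$, also needs no counterexamples. Its table contains $k^2n+k+1$ distinct strings, the $4n+3$ queries of their experiments with two letters. They also showed that $(k-1)n+2$ correction queries suffice for complete zero-reversible automata.

We determine how far the counts for label queries can be improved, allowing any labeling and any deterministic Learner. For fixed alphabets and $n^\beta$ labels, with $0<\beta\le1$ fixed, the worst-case optimum is $(c_k(\beta)+o(1))n$. This has three consequences.

- With two letters, $\sqrt n$ labels allow every automaton to be learned with $(2+o(1))n$ queries, half the number used by $L_1^*$. This is optimal.
- The rate of $k$ queries per state given by an injective labeling can be matched exactly when $\beta\ge1-1/k$.
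- For fixed $\beta<1$ and large $k$, the factor $k^2$ is unavoidable. With $\sqrt n$ labels the optimum is $k^2/2$ queries per state, whereas counting gives only $2(k-1)$.

Our upper bound uses the spanning tree encoding of Angluin et al. (2009), random binning in the manner of Slepian and Wolf (1973), and polynomial hashing (Wegman and Carter, 1981). The types in Lemma 8 are a simple form of the partition of a set of tuples into nearly uniform parts studied by Alon et al. (2007).

## 2. Preliminaries

We fix an input alphabet $\Sigma$ with $k\ge2$ letters and an output alphabet $\Gamma\supseteq\{0,1\}$. The empty string is $\epsilon$. Strings are ordered first by length and then lexicographically. Logarithms have base two.

For an automaton $M=(Q,\Sigma,\Gamma,\tau,\lambda,q_0)$, we write $qw$ for the state reached from $q$ by the string $w$. Targets are minimal, accessible and complete. Given a labeling $\ell:Q\to\Lambda$, the label query $w$ returns $(\lambda(q_0w),\ell(q_0w))$.

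**Definition 1** *Let $\mathrm{LQ}_k(n,\beta)$ be the least $t$ for which some deterministic Learner has the following property. Every target with at most $n$ states has a labeling with values in $\{0,\dots,\lfloor n^\beta\rfloor-1\}$ on which the Learner outputs the target, up to isomorphism, after at most $t$ label queries.*

No counterexamples are available, and the Teacher may tailor the labeling to both the target and the Learner. In asymptotic statements $n$ tends to infinity and all other parameters are fixed.

## 3. Limits of Helpful Labels

Take $\log n$ bits as the unit of information. Identifying a state takes about one unit, and a label supplies at most $\beta$ units. Suppose, however, that a state consists of many independent components, one for each continuation. A query that reaches a single component reveals no more than that component contains, whatever its label is. We now measure this loss.

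### 3.1. Theoretical Aspects

**Definition 2** *A* profile *is a probability measure $x$ on the infinite strings over $\Sigma$. For $U\subseteq\Sigma^*$, let $x(U)$ be the mass of the strings with a prefix in $U$, and let $x(w)=x(\{w\})$. For $0<\beta\le1$, the* gain *of a finite set $T\subseteq\Sigma^*$ is*

$$F_x(T)=\min_{U\subseteq T}\bigl(x(U)+\beta|T\setminus U|\bigr).$$

*Let $f_x(m)$ be the supremum of $\mathbb E F_x(T)$ over finitely supported random sets $T$ with $\mathbb E|T|\le m$. Put*

$$\gamma=\frac{\beta}{k-1},\qquad m_x=\inf\{m\ge0: f_x(m)\ge1-\gamma\},\qquad c_k(\beta)=1+(k-1)\sup_x m_x.$$

Informally, one query per state reads all the labels. These provide $\gamma$ units for each of the roughly $(k-1)n$ transitions outside a spanning tree. Each such transition costs $m_x$ further queries.

**Theorem 3** *For fixed $k\ge2$ and $0<\beta\le1$, we have $\mathrm{LQ}_k(n,\beta)=(c_k(\beta)+o(1))n$.*

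We prove the lower bound here and the upper bound in Section 4. Two lemmas reduce the definition to a finite tree.

**Lemma 4** *Every finite $T\subseteq\Sigma^*$ has a bijection $w\mapsto w'$ onto a prefix-closed set $T'$ such that $w'$ is a prefix of $w$. Moreover, $F_x(T')\ge F_x(T)$ for every profile $x$.*

**Proof** While the set contains a string $wa$, with $a\in\Sigma$, but not $w$, replace $wa$ by $w$. The total length decreases, so the process ends. Replacing strings by prefixes cannot decrease $x(U)$. ■

Define

$$\varphi(\beta)=\max_{a\in\{0,1,2,\dots\}}a(1-a\beta),\qquad D=\lceil k\varphi(\beta)+2/\beta+1\rceil .$$

**Lemma 5** *Every profile $x$ has a prefix-closed set $T$ with $|T|\le D$ and $F_x(T)=1$.*

**Proof** The gain of a prefix-closed set of size at most $D$ depends only on the masses of strings of length at most $D$. We may therefore assume that mass splits equally among the letters beyond depth $D$.

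We divide the mass into disjoint pieces of mass at most $\beta$. Each piece is assigned to a different string and lies below that string.

While the unassigned mass exceeds $\beta$, choose a longest string $v$ whose unassigned mass $r$ exceeds $\beta$. Every child of $v$ has unassigned mass at most $\beta$. Take the $\lceil k(1-\beta/r)\rceil$ children with the largest unassigned masses, and assign to each its own unassigned part, omitting parts of mass zero. What remains below $v$ has mass at most $\beta$, and we assign it to $v$.

No mass below $v$ is now unassigned, so none of these strings is used again. When the process stops, assign any remaining mass to $\epsilon$.

Suppose there are $a$ rounds, with masses $r_1,\dots,r_a$. Since $\sum r_i\le1$, we have $a\le1/\beta$ and $\sum1/r_i\ge a^2$. The set $T$ of strings used satisfies

$$|T|\le1+\sum_{i=1}^a\bigl(2+k(1-\beta/r_i)\bigr)\le1+2a+ka(1-a\beta)\le D.$$

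For $U\subseteq T$, the pieces assigned to $U$ have total mass at most $x(U)$, and the others at most $\beta|T\setminus U|$. Hence $F_x(T)\ge1$. Apply Lemma 4, and note that no gain exceeds $1$. ■

Thus only prefix-closed sets of size at most $D$ are needed in the definition of $f_x$. There are finitely many, so the supremum defining $f_x$ and the infimum defining $m_x$ are attained. The function $f_x$ is concave and nondecreasing, equals $1$ from $D$ onward, and satisfies $f_x(m)\le\beta m$. In particular,

$$f_x(m+s)\le f_x(m)+\beta s\qquad(m,s\ge0).\tag{1}$$

**Proposition 6** *For fixed $k\ge2$ and $0<\beta\le1$, we have $\mathrm{LQ}_k(n,\beta)\ge(c_k(\beta)-o(1))n$, even for targets that accept finite languages.*

**Proof** Fix a profile $x$ and put $\nu=n/\log n$. For $u\in\Sigma^D$, let $A_u=\{1,\dots,\lceil\nu^{x(u)}\rceil\}$. The product $Y=\prod_uA_u$ has size at least $\nu$ and at most $2^{k^D}\nu$.

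We first build a *core*. It contains a dead state and a chain $z_0,\dots,z_{\lceil\nu\rceil}$. Every letter leads from $z_i$ to $z_{i-1}$, and from $z_0$ to the dead state. The only accepting state is $z_0$.

For each $v\in\Sigma^{\le D}$, the core also has the states $(v,y)$, where $y$ selects an element of $A_u$ for every $u\in\Sigma^D$ with prefix $v$. If $|v|<D$, the letter $a$ leads from $(v,y)$ to $(va,y')$, where $y'$ is the restriction of $y$. If $|v|=D$, then $y$ is a single number and we identify $(v,y)$ with $z_y$. The core has $O(\nu)$ states.

The remaining $n'=n-O(\nu)$ states are rejecting. They form the prefix tree of the first $n'$ strings, whose root is the initial state. Exactly $B=(k-1)n'+1$ transitions leave this tree. Let $s_1,\dots,s_B$ be the corresponding strings.

Choose $y_1,\dots,y_B\in Y$ and let $s_i$ lead to $(\epsilon,y_i)$. For $u\in\Sigma^D$, the string $s_iuw$ is accepted exactly when $|w|=y_i(u)$. The choices therefore give at least $\nu^B$ different finite languages.

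Consider a Learner that uses at most $t$ queries and never repeats one. For each language, take a successful labeling of its minimal automaton and pull it back to our automaton, labeling inaccessible states arbitrarily. Let $t_0\le n'$ count the queries that end in the tree, and let $T_i$ contain the strings $w$ for which $s_iw$ is queried.

If $|T_i|\le D$, take $T_i'$ from Lemma 4 and let $U_i\subseteq T_i'$ attain the minimum in $F_x(T_i')$. Otherwise let $U_i=\{\epsilon\}$. Encode the language by listing:

1. the labels of the core, in $O(n)$ bits;
2. each $U_i$ and the entries $y_i(u)$ for all $u$ with a prefix in $U_i$, in at most $x(U_i)\log n+O(1)$ bits for each $i$;
3. in order, the answers to all queries except those $s_iw$ in which $w$ has a prefix in $U_i$, in $\beta\log n+O(1)$ bits each.

The first two items determine the omitted answers. A decoder can therefore simulate the Learner and recover the language.

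If $|T_i|\le D$, at most $|T_i'\setminus U_i|$ queries of the form $s_iw$ occur in the third item. Otherwise none do. The code thus has length at most

$$\Bigl(\beta t_0+\sum_i f_x(|T_i|)\Bigr)\log n+O(n).$$

Some language needs at least $B\log\nu-1$ bits. For that language, concavity gives

$$\beta t_0+Bf_x\Bigl(\frac{t-t_0}{B}\Bigr)\ge B-o(n).\tag{2}$$

Fix $m$ with $0\le m<m_x$. If $t\le n'+Bm$, then by (1) the left side of (2) is at most $\beta n'+Bf_x(m)$. This gives $f_x(m)\ge1-\gamma-o(1)$, which is false for large $n$. Hence $t\ge(1+(k-1)m_x-o(1))n$.

If $m_x=0$, the same conclusion holds because (2) gives $\beta t\ge B-o(n)$. Taking the supremum over $x$ completes the proof. ■

### 3.2. Comparative Results

We evaluate the constant in order to compare it with the known algorithms.

**Theorem 7** *Let $k\ge2$ and $0<\beta\le1$.*

*(a) $c_k(\beta)\ge(k-1)/\beta$, with equality if $k=2$ or $\beta\ge1-1/k$.*

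*(b) $c_k(\beta)\ge N(k-N\beta)$ whenever $N=(k-1)a+1\ge1/\beta$ for an integer $a\ge0$.*

*(c) $c_k(\beta)=k^2(1-\beta)$ if $1/2\le\beta\le1-1/k$ and $2k\beta$ is an integer. In particular, $c_k(1/2)=k^2/2$.*

*(d) $|c_k(\beta)-k^2\varphi(\beta)|\le4k/\beta$.*

**Proof** (a) Since $f_x(m)\le\beta m$, we have $m_x\ge(1-\gamma)/\beta$, which gives the inequality. Equality follows if $f_x(m)=\beta m$ up to this point for every $x$. When $\beta\ge1-1/k$, the point is at most $1$, and it suffices that $F_x(\{\epsilon\})=\beta$.

For $\Sigma=\{0,1\}$, we show by induction on the integer $m$ that $x(v)\ge m\beta$ implies that some set of $m$ strings with prefix $v$ has gain $m\beta$. For $m\ge1$,

$$\lfloor x(v0)/\beta\rfloor+\lfloor x(v1)/\beta\rfloor\ge m-1.$$

Choose such sets below $v0$ and $v1$, of total size $m-1$, and add $v$. A subset $U$ containing $v$ has $x(U)\ge m\beta$. For any other $U$, the two subtrees contribute at least $(m-1)\beta$, and $v$ contributes $\beta$. This proves the claim. Take $v=\epsilon$ and $m=\lfloor1/\beta\rfloor\ge(1-\gamma)/\beta$.

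(b) Let $A$ be a prefix-closed set of $a$ strings. Give mass $1/N$ to each of the $N$ prefix-minimal strings outside $A$. Taking $U=T\setminus A$ shows that

$$F_x(T)\le\beta|T\cap A|+|T\setminus A|/N.\tag{3}$$

As $N\beta\ge1$, we get $f_x(m)\le a(\beta-1/N)+m/N$. Thus $m_x\ge N(1-\gamma)-a(N\beta-1)$, and substitution gives (b).

(c) The lower bound is (b) with $N=k$. For the upper bound, let $T$ consist of $\epsilon$ and the $j$ letters of largest mass. Then

$$F_x(T)\ge\min(1,2\beta,\beta+j/k).$$

By concavity, $f_x(1+j)\ge\beta+j/k$ for all real $j$ between $0$ and $\lfloor k(1-\beta)\rfloor$. The value $j=k(1-\beta-\gamma)$ lies in this range, since $\beta\le1-1/k$, $k\gamma>1/2$, and $2k\beta$ is an integer. Therefore $c_k(\beta)\le1+(k-1)(1+j)=k^2(1-\beta)$.

(d) Lemma 5 gives $c_k(\beta)\le kD\le k^2\varphi(\beta)+4k/\beta$.

For the other direction, let $a$ attain $\varphi(\beta)$ and put $N=(k-1)a+1$. Then $a\beta\le1$ and $N\beta\le k$. Inequality (3) holds for every $N$ of this form and gives $f_x(m)\le a\beta+m/N$. Hence

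$$c_k(\beta)\ge1+(k-1)N(1-a\beta)-N\beta\ge(k-1)^2\varphi(\beta)-k.$$

The result follows from $\varphi(\beta)\le1/(4\beta)$. ■

Table 1: Asymptotic number of queries per state

| $k$ | $L^*$, injective labeling | $L_1^*$, helpful labeling | Counting bound, $\sqrt n$ labels | Optimum, $\sqrt n$ labels | Optimum, $n$ labels |
|---|---|---|---|---|---|
| 2 | 2 | 4 | 2 | 2 | 1 |
| 3 | 3 | 9 | 4 | 4.5 | 2 |
| 4 | 4 | 16 | 6 | 8 | 3 |
| 10 | 10 | 100 | 18 | 50 | 9 |

### 3.3. Remarks

In Theorem 7(b), take the least admissible $N\ge k/(2\beta)$. This gives $c_k(\beta)\ge k^2/(4\beta)-k^2\beta$. For small $\beta$ and large $k$, the counting bound is therefore too low by a factor of about $k/4$.

Proposition 4 of Dediu et al. (2016) states the cost of $L_1^*$ as $O(|Q||\Sigma|)$. The hidden constant depends on the alphabet. Theorems 3 and 7(d) show that no algorithm can remove this dependence with $n^\beta$ labels, for any fixed $\beta<1$.

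## 4. Optimal Helpful Labels

Two difficulties arise in matching Proposition 6. An arbitrary automaton is not a product of independent components. Moreover, the Learner can recognize a state by nearby labels only if it knows those labels, and there are no spare queries to collect them. We handle the first difficulty with types and the second with hubs.

### 4.1. Theoretical Approach

In this section the target has exactly $n$ states, with $n$ large.

**Lemma 8** *Each state can be given a type of $O(\log\log n)$ bits, and each type a profile, with the following property. Let $p$ have profile $x$. Let $T\subseteq\Sigma^{\le D}$ consist of at most $D$ strings, all of positive mass. Let $\mu:Q\to\{0,1\}^b$ have uniform, $2D$-wise independent values, where $b\ge\beta\log n$. Then the expected number of states $p'$ of the type of $p$ such that*

$$\mu(p'w)=\mu(pw)\quad\text{for all }w\in T\tag{4}$$

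*is $O(n^{1-F_x(T)})$. The hidden constants depend only on $k$, $\Gamma$ and $D$.*

**Proof** The *pattern* of $p$ records the outputs $\lambda(pw)$ and the equalities $pw=pw'$, for $w,w'\in\Sigma^{\le D}$. There are $O(1)$ patterns.

Call $w\in\Sigma^{\le D}$ *primary* if it is the first string leading from $p$ to $pw$. The pattern determines the primary strings. They form a prefix-closed set and lead to distinct states. Let $u_1,\dots,u_s$ be those of length $D$.

The pattern and the states $pu_1,\dots,pu_s$ determine $p$. Indeed, suppose $p'$ agrees with $p$ on these data. Consider the pairs $(pw,p'w)$ with $|w|\le D$, together with all pairs $(q,q)$. The two states of each pair have equal outputs. A pair of the first kind can be written with $w$ primary, and then either $|w|<D$ or its states coincide. The set of pairs is thus closed under reading a letter, so minimality gives $p=p'$.

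For $0\le i\le s$, let $N_i$ count the states that have the pattern of $p$ and reach the same states as $p$ under $u_1,\dots,u_i$. Put $d_i=\lfloor\log N_i\rfloor$, so that $\log n\ge d_0\ge\dots\ge d_s=0$. The *type* of $p$ is its pattern together with $d_0,\dots,d_s$.

If $s=0$, the type contains only one state, and any profile will do. Otherwise choose a profile concentrated below $u_1,\dots,u_s$ with

$$x(u_i)\ge(d_{i-1}-d_i)/\log n.$$

This is possible because the right sides sum to at most $1$.

Among states $p'$ of this type, fix $p'u_1,\dots,p'u_{i-1}$. Fewer than $2^{d_{i-1}+1}$ states of the pattern have these values, and each possible value of $p'u_i$ accounts for at least $2^{d_i}$ of them. Hence $p'u_i$ has at most $2n^{x(u_i)}$ possible values.

Now classify $p'$ by the set $U=\{w\in T:p'w\in pT\}$, where $pT=\{pw:w\in T\}$. For a given $U$, the states $p'w$ with $w\in U$ can be chosen in at most $D^D$ ways. They determine $p'u_i$ whenever $u_i$ has a prefix in $U$. Choosing the other coordinates in order shows that $O(n^{1-x(U)})$ states $p'$ have this $U$.

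All strings of $T$ are primary, since they have positive mass. The states $p'w$ with $w\in T\setminus U$ are therefore distinct, and they lie outside $pT$. So (4) has probability at most $n^{-\beta|T\setminus U|}$. Summing over $U\subseteq T$ proves the lemma. ■

We next define the hubs. Let $K$ be a large constant. A state is *heavy* if more than $K$ transitions enter it, and *light* otherwise. Every light state with a transition into a light state selects one such transition as its *pointer*.

Choose a set $Z$ that contains the heavy states and meets every pointer path of $K$ distinct states. We can ensure that

$$|Z|\le\bigl(k/K+K^{-1/2}+e^{-\sqrt K}\bigr)n.\tag{5}$$

To see this, sample each state independently with probability $K^{-1/2}$. Add the heavy states and the first state of each such path missed by the sample. There are at most $kn/K$ heavy states and at most $n$ such paths, so (5) holds in expectation.

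There are three kinds of *hubs*:

- the states of $Z$ are *marked* hubs;
- the states outside $Z$ without a pointer are *terminal* hubs;
- one chosen state on each pointer cycle disjoint from $Z$ is a *cyclic* hub.

The pointer path from any state meets a hub among its first $K$ states. The first such hub is *the hub of* that state, and the states with the same hub form its *cluster*. Pointers enter only light states. Thus each heavy state is alone in its cluster, and every cluster has at most $K^K$ states.

### 4.2. The Teacher and the Learner

**Proposition 9** *Fix $k\ge2$, $0<\beta\le1$ and $\delta>0$. For all sufficiently large $n$, we have $\mathrm{LQ}_k(n,\beta+\delta)\le(c_k(\beta)+\delta)n$.*

**Proof** The Teacher takes a breadth-first spanning tree and numbers the states in the order of discovery. Let $s_q$ be the tree string leading to $q$. Call the $B=(k-1)n+1$ transitions outside the tree *missing*.

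For a missing transition $e$, let $r_e$ be the hub of its destination, and let $v_e$ be the string along the pointer path from that destination to $r_e$. We write $F_e$ for the gain under the profile of $r_e$.

*Query sets.* For each hub, with profile $x$, fix a random set $T\subseteq\Sigma^{\le D}$ of size at most $D$ such that $\mathbb E|T|\le m_x$ and $\mathbb EF_x(T)\ge1-\gamma$. Delete the strings of mass zero, which does not change the gain.

If $r_e$ is marked, draw $T_e$ from its distribution, separately for each $e$. For every other hub $r$, draw one set and use it as $T_e$ whenever $r_e=r$. The draws are independent, and each is used by at most $K^{K+1}$ transitions. Both sums below therefore have variance $O(n)$. By Chebyshev's inequality we can fix an outcome with

$$\sum_e|T_e|\le(c_k(\beta)-1)n+o(n),\qquad \sum_e\bigl(1-F_e(T_e)\bigr)\le\beta n+o(n).\tag{6}$$

*Check strings.* Regard the state numbers as elements of the field of order $2^{\lceil\log n\rceil}$, and field elements as bit strings. Choose independent uniformly random polynomials $h$ and $g$, of degrees at most $1$ and $2D-1$.

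The *check string* of $e$ consists of the first $b_e=\lceil(1-F_e(T_e))\log n\rceil$ bits of $h(r_e)$. Put $b=\lceil\beta\log n\rceil$. Concatenate the check strings and cut the first $bn$ bits into one block per state, padding with zeros if necessary. By (6), only $o(n\log n)$ bits are left over.

Let $\mu(q)$ be the bitwise sum of the block of $q$ and the first $b$ bits of $g(q)$. For every fixed $h$, the values of $\mu$ are uniform and $2D$-wise independent. So $\mu$ both stores the check strings and satisfies the hypothesis of Lemma 8.

A state $r$ *matches* $e$ if:

- it has the type of $r_e$;
- $\mu(rw)=\mu(r_ew)$ for all $w\in T_e$;
- $h(r)$ begins with the check string of $e$.

For $r\ne r_e$, the third condition has probability $2^{-b_e}$, and the conditional probability of the second does not depend on $h$. By Lemma 8, the expected number of states matching $e$ is $O(1)$. Fix $g$ and $h$ so that there are $O(n)$ matches in total.

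The *list* of $e$ contains, in numerical order, the matching hubs of the same kind as $r_e$. In the cyclic case we keep only hubs whose drawn set equals $T_e$. The list always contains $r_e$.

*Labels.* The Teacher prepares a message containing:

1. the polynomials $g,h$ and the leftover check bits;
2. for each state, its type, its pointer letter if any, and its kind if it is a hub;
3. for each missing $e$, the values $v_e,T_e,b_e$, the type and kind of $r_e$, the position of $r_e$ in its list (in unary), and the position of the destination of $e$ in its cluster;
4. the number of the state $zw$ for every $z\in Z$ and $w\in\Sigma^{\le D}$.

The first three items take $o(n\log n)$ bits. The fourth takes at most $|Z|k^{D+1}\lceil\log n\rceil$ bits. By (5), a sufficiently large constant $K$ makes the message shorter than $(\delta/2)n\log n$ bits.

The label of $q$ has three fields: $k$ bits indicating which transitions from $q$ belong to the tree, the value $\mu(q)$, and the next $\lceil(\delta/2)\log n\rceil$ bits of the message. For large $n$ this uses at most $n^{\beta+\delta}$ labels.

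**Algorithm 1: Learning from the labels**

1. Traverse the tree, querying each $s_q$. Recover $\mu$, the message and the check strings.
2. For each missing transition $e=(q,a)$, query $s_qav_ew$ for all $w\in T_e$.
3. Determine every $r_e$, treating marked hubs first.
4. Determine the clusters and output the automaton.

Only the first two steps ask queries. By (6), they ask at most $(c_k(\beta)+o(1))n$.

Step 2 reveals $\mu(r_ew)$ for $w\in T_e$. To compute the list of $e$, and hence $r_e$, the Learner needs the corresponding values $\mu(rw)$ for the candidate hubs $r$. We check that these are available.

- If $r$ is marked, the message gives all states $rw$ with $|w|\le D$. Thus every marked $r_e$ is found. In particular, all transitions into heavy states become known.
- If $r$ is terminal, all its transitions enter heavy states and are now known. The message then gives all states $rw$ with $|w|\le D$.
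- If $r$ is cyclic, the Learner follows pointers from $r$ until it meets a missing transition $e'$. This happens because the tree has no cycle. The only hub on the cycle is $r$, so $r_{e'}=r$. The queries for $e'$ have therefore revealed $\mu(rw)$ on the set drawn for $r$.

For Step 4, the Learner follows pointers from each state along tree transitions. It reaches either the hub of that state or a missing pointer $e$, in which case the hub is $r_e$. All clusters are then known, and the positions in the message identify the destinations of all missing transitions.

Finally, the tree bits reveal the number of states before the other fields have to be read. The same Learner therefore handles targets with fewer than $n$ states. For targets below the constant size required by our estimates, the label holds the tree bits and the state number, and $O(1)$ queries suffice. ■

**Proof of Theorem 3** Proposition 6 gives the lower bound. For the upper bound, let $\beta'=(1-\eta)\beta$ with $\eta>0$ small, and use primes for quantities defined from $\beta'$. Then $f'_x\ge(1-\eta)f_x$.

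Put $s=\eta/((1-\eta)\gamma)$, which is at most $1$ for small $\eta$. Concavity and $f_x(D)=1$ give

$$f'_x\bigl((1-s)m_x+sD\bigr)\ge(1-\eta)(1-\gamma+s\gamma)=1-\gamma'.$$

Hence $m'_x\le m_x+sD$ for every $x$, and $c_k(\beta')\le c_k(\beta)+O(\eta)$. Apply Proposition 9 to $\beta'$ with $\delta=\eta\beta$, and let $\eta$ tend to zero. ■

### 4.3. Remarks

For fixed rational $\beta$ and $\delta$, Algorithm 1 runs in polynomial time. After reading the tree, it can ask all remaining queries at once.

At $\beta=1$, the optimum is $(k-1+o(1))n$. Thus the rate that Dediu et al. (2016) obtain from corrections for zero-reversible automata is attainable for every automaton with $n$ suitably chosen labels.

## 5. Concluding Remarks

For fixed alphabets and $n^\beta$ labels, automata built from independent components are asymptotically the hardest targets. Cycles and dependencies between components do not increase the leading constant.

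The constant $c_k(\beta)$ is a finite-dimensional optimization problem for each $k$ and $\beta$, but we have a closed form only in the cases of Theorem 7(a) and (c). Our proofs also keep $\beta$ fixed, so they do not determine the optimum for $n^{o(1)}$ labels.
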